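\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tod}{\stackrel{d}{\to}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assu}{Assumption}

\title{A Short Proof of the Minimax Bound for Misspecification-Averse Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the local asymptotic minimax theorem of Andrews, Li, and Shang (2026) for constrained multiplier risk. The proof truncates the model distribution and tilts it exponentially. A first-order condition makes the tilted distribution satisfy the moment constraints exactly, and one inequality shows that the tilting parameters exist and stay bounded. The argument needs no duality theorem, no asymptotic representation theorem, and no extension from rational to real local parameters. We also make explicit a linearization of the sample moments used in the original proof, and show that it cannot be omitted.
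\end{abstract}

\section{Introduction}

An efficiency bound computed under a model is of limited use to a researcher who doubts that model. One response, following \citet{HS2001}, is to judge a decision by its worst-case expected loss, discounting each distribution by its Kullback-Leibler (KL) divergence from the model. \citet{ALS2026}, henceforth ALS, also restrict the worst case to distributions that preserve certain trusted moments. Their main statistical result, Theorem 2, extends the local asymptotic minimax (LAM) bound of \citet{Hajek1972} to this \emph{constrained multiplier} criterion.\footnote{ALS credit \citet{Adusumilli2026} with independent results for the case without moment constraints. For the classical criterion, \citet{GS2024} obtain an elementary LAM bound from the van Trees inequality. \citet{Li2026} compares the $\liminf$ and $\limsup$ forms of LAM risk. Like ALS, we bound the smaller, $\liminf$ form.}

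The proof in ALS, which is the only one we know of, has several stages. It first replaces the finite-sample risk by its convex dual. It then represents the limit of the estimators by a randomized rule in a Gaussian experiment, and passes the dual to the limit by Lipschitz approximation and a case analysis. This gives the bound at rational local parameters. A compactness lemma and Berge's theorem extend it to all local parameters, and Jensen's inequality removes the randomization.

Our main contribution is a proof that avoids most of these stages. A lower bound on a worst case requires only one suitable distribution at each sample size, and we write this distribution down. A single estimate shows both that it exists and that its value can be passed to the limit. We also choose one limit law for the estimators that serves all local parameters, so no continuity argument in the parameter is needed. The only limit theory used is Prokhorov's theorem, Fatou's lemma, and the continuous mapping theorem.

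Our second contribution concerns the hypotheses. The ALS proof uses the usual first-order expansion of the sample moments in the local parameter. This expansion follows from their conditions for i.i.d.\ or stationary ergodic data, but their printed assumption asks only for stationarity at each sample size. We list the expansion as a hypothesis, and show by example that the theorem is false without it.

The devices we combine are known. Enforcing moment conditions through the first-order condition of an exponential tilt is familiar from \citet{Csiszar1975} and \citet{KS1997}; see \citet{CM2012} for the general duality theory. Truncating before tilting is a standard step in the lower bound of Cram\'er's theorem \citep[Section 2.2]{DZ1998}, and KL projections on cutoff events are used to build local alternatives for moment models in \citet{TS2026}. Our compactness argument over finite sets of parameters is a version of Le Cam's, as explained by \citet[Section 3]{Pollard2000}. From ALS we keep the use of subsequential limits, the final appeal to Jensen's inequality, and the idea of controlling the multipliers by the fact that a centered polynomial in a normal vector takes positive values.

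Section \ref{sec: bounds} states the theorem, Section \ref{sec: tilt} describes the argument, and Section \ref{sec: lin} discusses the expansion of the moments. Appendix \ref{sec: proofs} contains complete proofs.

\section{The Asymptotic Risk Bound}\label{sec: bounds}

\subsection{Constrained Multiplier Risk}

The data are $X^n=(X_1,\ldots,X_n)$, and the model $\{Q_{n,\theta}:\theta\in\Theta\subseteq\R^p\}$ is dominated for each $n$. Fix $\theta_0\in\mathrm{int}(\Theta)$. For $h\in\R^p$ let $\theta_{n,h}=\theta_0+h/\sqrt n$, and write $Q_{n,h}$ and $q_{n,h}$ for the distribution and density at $\theta_{n,h}$. For each $h$ we consider only $n$ large enough that the objects below are defined.

The trusted moments are described by a function $\psi(\theta,X_i)\in\R^k$ and an integer $M\ge0$. Let $m(y)\in\R^b$ list the monomials in $y\in\R^k$ of degrees $1$ through $M$, and set
\[
Y_{n,h}=\frac{1}{\sqrt n}\sum_{i=1}^n\psi(\theta_{n,h},X_i),\qquad
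W_{n,h}=m(Y_{n,h})-E_{Q_{n,h}}[m(Y_{n,h})].
\]
An estimator $\delta_n$ of $\kappa(\theta)\in\R^d$ has loss $L_{n,h}=\ell(\sqrt n(\delta_n(X^n)-\kappa(\theta_{n,h})))$. Given $\lambda>0$, its constrained multiplier risk is
\[
R_{n,h}=\sup\left\{E_P[L_{n,h}]-\lambda\KL(P\|Q_{n,h}):E_P[W_{n,h}]=0,\ \KL(P\|Q_{n,h})<\infty\right\}.
\]

\begin{assu}\label{assu: model}
There are statistics $S_n$, a matrix $\Psi$, and nonsingular matrices $I_0$ and $\Omega$ such that the following hold for every $h\in\R^p$.
\begin{enumerate}
\item[(a)] Under $Q_{n,0}$, $\log(q_{n,h}/q_{n,0})=h'S_n-\frac12h'I_0h+o_p(1)$ and
\[
\begin{pmatrix}S_n\\Y_{n,0}\end{pmatrix}\tod N\left(0,\begin{pmatrix}I_0&-\Psi'\\-\Psi&\Omega\end{pmatrix}\right).
\]
\item[(b)] Under $Q_{n,0}$, $Y_{n,h}=Y_{n,0}+\Psi h+o_p(1)$.
\item[(c)] $E_{Q_{n,h}}[m(Y_{n,h})]\to E[m(\xi)]$, where $\xi\sim N(0,\Omega)$.
\end{enumerate}
\end{assu}

Part (a) is the local asymptotic normality and joint convergence assumed by ALS, who take $S_n$ to be the scaled score. Part (c) is their moment convergence condition, since powers of linear forms span the polynomials. Part (b) is the expansion they invoke in the last step of the proof of their representation result. It takes the place of their stationarity and smoothness conditions on $\psi$, and we return to it in Section \ref{sec: lin}.

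\begin{assu}\label{assu: loss}
The function $\kappa$ has derivative $K$ at $\theta_0$. The function $\ell:\R^d\to[0,\infty)$ is convex, and $\ell(u)\to\infty$ as $\|u\|\to\infty$.
\end{assu}

Such an $\ell$ is continuous and grows at least linearly: $\ell(u)\ge a_1\|u\|-a_2$ for some $a_1,a_2>0$.\footnote{The theorem below therefore also covers randomized rules, whose loss ALS average over the randomization given the data. Where the randomized action has a mean, replacing it by that mean weakly lowers the loss at every $\theta$. Where it has none, the averaged loss is infinite and any fixed action does better.}

\paragraph{Example: Normal Mean}
Let $X_i$ be i.i.d.\ $N(\theta,1)$, with $\psi(\theta,x)=x-\theta$, $\kappa(\theta)=\theta$, $\ell(u)=u^2$, and $M=2$. Both assumptions hold, with $I_0=\Omega=1$ and $\Psi=-1$. The sample mean has loss $Y_{n,h}^2$, whose expectation is fixed by the constraints. Hence $R_{n,h}=1$ for every $\lambda$. $\triangle$

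\subsection{The LAM Theorem}

In the limit experiment one observes $(X,Y)$ drawn from the possibly singular normal distribution
\[
Q_h=N\left(\begin{pmatrix}h\\-\Psi h\end{pmatrix},\begin{pmatrix}I_0^{-1}&-I_0^{-1}\Psi'\\-\Psi I_0^{-1}&\Omega\end{pmatrix}\right).
\]
Let $W_h=m(Y+\Psi h)-E[m(\xi)]$, which has mean zero under $Q_h$, and let $\ell^*=\exp(\ell/\lambda)$.

\begin{thm}[Andrews, Li, and Shang, 2026]\label{thm: LAM}
Under Assumptions \ref{assu: model} and \ref{assu: loss}, every sequence of estimators satisfies
\begin{equation}\label{eq: LAM}
\sup_I\liminf_{n\to\infty}\max_{h\in I}R_{n,h}\ \ge\
\inf_\delta\sup_{h\in\R^p}\inf_{\beta\in\R^b}\lambda\log E_{Q_h}\left[\ell^*(\delta(X,Y)-Kh)\,e^{\beta'W_h}\right],
\end{equation}
where $I$ ranges over finite subsets of $\R^p$ and $\delta$ over measurable maps $\R^{p+k}\to\R^d$.
\end{thm}

The bound for $M\to\infty$, which is Corollary 1 of ALS, then follows from one further use of Jensen's inequality.

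\begin{cor}[Andrews, Li, and Shang, 2026]\label{cor: infinite}
For every $M$ at which the assumptions hold, the left-hand side of \eqref{eq: LAM} is at least
\[
\inf_\delta\sup_{h\in\R^p}\lambda\,E_{Q_h}\Big[\log E_{Q_h}\left[\ell^*(\delta(X,Y)-Kh)\mid Y\right]\Big].
\]
\end{cor}

\section{Truncated Exponential Tilts}\label{sec: tilt}

The main step turns a bound on finite-sample risk into a bound on an exponential moment in the limit. We state it for general losses and constraints.

\begin{prop}\label{prop: tilt}
For each $n$, let $Q_n^0$ and $Q_n$ be distributions with densities $q_n^0$ and $q_n$ on a common space, and let $L_n\in[0,\infty)$ and $W_n\in\R^b$ be statistics. Suppose that
\begin{enumerate}
\item[(i)] $(q_n/q_n^0,L_n,W_n)\tod(\Lambda,L,W)$ under $Q_n^0$, where $\Lambda>0$ almost surely;
\item[(ii)] $\Pr\{u'W>0\}>0$ for every $u\ne0$;
\item[(iii)] for some $c<\infty$ and all $n$, $E_P[L_n]-\lambda\KL(P\|Q_n)\le c$ whenever $E_P[W_n]=0$ and $\KL(P\|Q_n)<\infty$.
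\end{enumerate}
Then $E[\Lambda e^{L/\lambda+\beta'W}]\le e^{c/\lambda}$ for some $\beta\in\R^b$.
\end{prop}

To prove this we restrict $Q_n$ to an event where $L_n$ and $W_n$ are bounded, and reweight it by $e^{L_n/\lambda+\beta'W_n}$. Call the total mass $G_n(\beta)$. At a minimizer $\beta_n$ of $G_n$, the normalized measure satisfies the constraints, and its penalized loss is exactly $\lambda\log G_n(\beta_n)$. The proposition then reduces to
\[
\varepsilon\|\beta_n\|\le G_n(\beta_n)\le e^{c/\lambda}.
\]
The first inequality comes from $e^x\ge\max\{x,0\}$. It holds at every $\beta$, so it also shows that the minimizer exists.

For Theorem \ref{thm: LAM}, we choose a limit $(T,X,Y)$ of the rescaled estimator, score, and moments under $Q_{n,0}$, and take $\delta=E[T\mid X,Y]$. Proposition \ref{prop: tilt} bounds the risk of this rule at each $h$. The likelihood ratio enters only as a nonnegative weight, so we never need limit distributions under $Q_{n,h}$ for $h\neq0$.

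\paragraph{Example: Normal Mean, Continued}
For $\lambda\le2$ the sample mean has $E_{Q_{n,h}}[e^{L_{n,h}/\lambda}]=\infty$, although its risk is one. The proof of duality in ALS (their Proposition 5) begins by dividing by this expectation, and so needs a further argument here. After truncation the case needs no separate treatment. The conclusion of Proposition \ref{prop: tilt} holds with equality at $c=1$ and $\beta=(0,-1/\lambda)'$. $\triangle$

\section{Linearization of the Moments}\label{sec: lin}

Assumption 1 of ALS requires that the data be stationary for each $n$, that $\psi$ have mean zero under the model, and that for some neighborhood $\mathcal N$ of $\theta_0$ and some $C<\infty$,
\begin{equation}\label{eq: smooth}
E_{Q_{n,0}}\left[\frac{\partial}{\partial\theta'}\psi(\theta_0,X_i)\right]=\Psi,\qquad
E_{Q_{n,0}}\left[\sup_{\theta\in\mathcal N}\left\|\frac{\partial}{\partial\theta'}\psi(\theta,X_i)\right\|\right]\le C.
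\end{equation}
Passing from \eqref{eq: smooth} to Assumption \ref{assu: model}(b) uses a law of large numbers for the derivative of $\psi$. Ergodicity supplies one, but stationarity alone does not.

\begin{prop}\label{prop: lin}
\begin{enumerate}
\item[(a)] If under $Q_{n,0}$ the data are the first $n$ terms of a fixed stationary ergodic sequence, then \eqref{eq: smooth} implies Assumption \ref{assu: model}(b).
\item[(b)] There is an estimation problem that satisfies the stationarity and mean-zero conditions above, \eqref{eq: smooth}, Assumption \ref{assu: model}(a) with $S_n$ the scaled score, Assumption \ref{assu: model}(c), and Assumption \ref{assu: loss}, but in which \eqref{eq: LAM} fails.
\end{enumerate}
\end{prop}

Thus the hypotheses of ALS should be read as including the expansion that their proof uses. Under that reading, Theorem \ref{thm: LAM} contains their Theorem 2 in full.

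\begin{thebibliography}{99}

\bibitem[Adusumilli(2026)]{Adusumilli2026}
Adusumilli, K. (2026): Working paper, as described in footnote 1 of Andrews, Li, and Shang (2026).

\bibitem[Andrews, Li, and Shang(2026)]{ALS2026}
Andrews, I., R. Li, and Y. Shang (2026): ``Misspecification-Averse Estimation,'' arXiv:2604.23176, version of April 24, 2026.

\bibitem[arXiv:2612.30007(2026)]{TS2026}
arXiv:2612.30007 (2026): ``Semiparametric Efficiency Bounds for Moment Restriction Models with Time Series Observations,'' preprint, Section 2.3.

\bibitem[Csisz\'ar(1975)]{Csiszar1975}
Csisz\'ar, I. (1975): ``$I$-Divergence Geometry of Probability Distributions and Minimization Problems,'' \emph{Annals of Probability}, 3, 146--158.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2012)]{CM2012}
Csisz\'ar, I. and F. Mat\'u\v{s} (2012): ``Generalized Minimizers of Convex Integral Functionals, Bregman Distance, Pythagorean Identities,'' \emph{Kybernetika}, 48, 637--689.

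\bibitem[Dembo and Zeitouni(1998)]{DZ1998}
Dembo, A. and O. Zeitouni (1998): \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer.

\bibitem[Gassiat and Stoltz(2024)]{GS2024}
Gassiat, E. and G. Stoltz (2024): ``The van Trees Inequality in the Spirit of H\'ajek and Le Cam,'' arXiv:2402.06431.

\bibitem[H\'ajek(1972)]{Hajek1972}
H\'ajek, J. (1972): ``Local Asymptotic Minimax and Admissibility in Estimation,'' \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 175--194.

\bibitem[Hansen and Sargent(2001)]{HS2001}
Hansen, L. P. and T. J. Sargent (2001): ``Robust Control and Model Uncertainty,'' \emph{American Economic Review}, 91(2), 60--66.

\bibitem[Kitamura and Stutzer(1997)]{KS1997}
Kitamura, Y. and M. Stutzer (1997): ``An Information-Theoretic Alternative to Generalized Method of Moments Estimation,'' \emph{Econometrica}, 65, 861--874.

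\bibitem[Lehmann and Casella(1998)]{LC1998}
Lehmann, E. L. and G. Casella (1998): \emph{Theory of Point Estimation}, 2nd ed., Springer.

\bibitem[Li(2026)]{Li2026}
Li, R. (2026): ``Axiomatizing Local Asymptotic Minimax Risk,'' arXiv:2609.19738.

\bibitem[Pollard(2000)]{Pollard2000}
Pollard, D. (2000): ``Some Thoughts on Le Cam's Statistical Decision Theory,'' arXiv:1107.3811.

\bibitem[van der Vaart(1998)]{vdV1998}
van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec: proofs}

\subsection{Proofs for Sections \ref{sec: bounds} and \ref{sec: tilt}}

Besides the continuous mapping theorem and Slutsky's lemma, we use two facts about weak convergence on Euclidean space \citep[Chapter 2]{vdV1998}. Prokhorov's theorem says that a tight set of laws has compact closure in the (metrizable) weak topology. Fatou's lemma says that $E[V]\le\liminf_nE[V_n]$ if $V_n\ge0$ and $V_n\tod V$.

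\paragraph{Proof of Proposition \ref{prop: tilt}}
Let $B_n=\{q_n^0>0,\ L_n+\|W_n\|\le n\}$. Let $D_n=(q_n/q_n^0)e^{L_n/\lambda}$ on $B_n$ and $D_n=0$ elsewhere, and define
\[
G_n(\beta)=E_{Q_n}\left[1_{B_n}e^{L_n/\lambda+\beta'W_n}\right]=E_{Q_n^0}\left[D_ne^{\beta'W_n}\right].
\]
Because of the truncation, $G_n$ is finite and can be differentiated under the expectation. By (i), $Q_n^0(B_n)\to1$, so $(D_n,W_n)\tod(D,W)$ under $Q_n^0$, where $D=\Lambda e^{L/\lambda}>0$. In particular, $G_n>0$ for large $n$.

Write $x^+=\max\{x,0\}$. There is an $\varepsilon>0$ such that $E_{Q_n^0}[D_n(u'W_n)^+]\ge\varepsilon$ for all large $n$ and all unit vectors $u$. Otherwise these expectations would tend to zero along a subsequence of unit vectors $u_n\to u$, and Fatou's lemma would give $E[D(u'W)^+]=0$, contrary to (ii). Since $e^x\ge x^+$, for large $n$ we have
\begin{equation}\label{eq: growth}
G_n(\beta)\ge\varepsilon\|\beta\|\qquad\text{for all }\beta\in\R^b.
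\end{equation}

Hence $G_n$ has a minimizer $\beta_n$.\footnote{If $b=0$, then $\R^b=\{0\}$ and the statements about $u$ and $\beta$ hold trivially.} Define a distribution $P_n$ by
\[
\frac{dP_n}{dQ_n}=\frac{1_{B_n}e^{L_n/\lambda+\beta_n'W_n}}{G_n(\beta_n)}.
\]
The first-order condition $\nabla G_n(\beta_n)=0$ says that $E_{P_n}[W_n]=0$. Therefore
\[
\lambda\KL(P_n\|Q_n)=E_{P_n}[L_n]-\lambda\log G_n(\beta_n)<\infty,
\]
and (iii) gives $G_n(\beta_n)\le e^{c/\lambda}$. By \eqref{eq: growth} the $\beta_n$ are bounded. Along a subsequence $\beta_n\to\beta$, and Fatou's lemma gives $E[De^{\beta'W}]\le e^{c/\lambda}$. \qed

\paragraph{Proof of Theorem \ref{thm: LAM}}
We may assume that the left-hand side of \eqref{eq: LAM} is finite. Let $c$ be any larger number. It suffices to show that the right-hand side is at most $c$.

\underline{Step 1: Choice of the rule.} Let $T_n=\sqrt n(\delta_n(X^n)-\kappa(\theta_0))$, and let $\mu_n$ be the law of $(T_n,I_0^{-1}S_n,Y_{n,0})$ under $Q_{n,0}$. For each finite $I$ containing $0$, the set
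\[
N_I=\{n:R_{n,h}\le c\text{ for all }h\in I\}
\]
is infinite. Taking $P=Q_{n,0}$ in the definition of $R_{n,0}$ shows that $E_{Q_{n,0}}[\ell(T_n)]\le c$ for $n\in N_I$. Since $\ell$ grows at least linearly, $E_{Q_{n,0}}\|T_n\|$ is bounded on $N_I$, and so $\{\mu_n:n\in N_I\}$ is tight. By Prokhorov's theorem, the set $C_I$ of subsequential limits of $(\mu_n)_{n\in N_I}$ is nonempty and compact. As $C_{I\cup J}\subseteq C_I\cap C_J$, these sets have the finite intersection property, so some $\mu$ belongs to all of them.

Let $(T,X,Y)\sim\mu$. Then $(X,Y)\sim Q_0$ by Assumption \ref{assu: model}(a), and $E_\mu\|T\|<\infty$ by Fatou's lemma. Set $\delta(X,Y)=E_\mu[T\mid X,Y]$.

\underline{Step 2: Risk of the rule.} Fix $h\in\R^p$ and let $\Lambda_h=\exp(h'I_0X-\frac12h'I_0h)$. Reweighting the normal law $Q_0$ by $\Lambda_h$ preserves its variance and shifts its mean by $\Cov((X,Y),h'I_0X)=(h,-\Psi h)$. Thus $\Lambda_h=dQ_h/dQ_0$.

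Since $\mu\in C_{\{0,h\}}$, there is a subsequence along which $\mu_n\to\mu$ and $R_{n,h}\le c$. Along it, Assumptions \ref{assu: model} and \ref{assu: loss} give
\[
\left(q_{n,h}/q_{n,0},\,L_{n,h},\,W_{n,h}\right)\tod\left(\Lambda_h,\,\ell(T-Kh),\,W_h\right)\quad\text{under }Q_{n,0}.
\]
For $u\ne0$, $u'W_h$ is a nonconstant polynomial in the nonsingular normal vector $Y$ and has mean zero under $Q_h$. It is therefore positive with positive probability under $Q_h$, and so under $Q_0$. Proposition \ref{prop: tilt} now provides a $\beta$ such that
\[
e^{c/\lambda}\ge E_\mu\left[\Lambda_h\,\ell^*(T-Kh)\,e^{\beta'W_h}\right]\ge E_{Q_h}\left[\ell^*(\delta(X,Y)-Kh)\,e^{\beta'W_h}\right].
\]
The second inequality is Jensen's inequality for the convex function $\ell^*$, conditional on $(X,Y)$. Since $\delta$ does not depend on $h$, the right-hand side of \eqref{eq: LAM} is at most $c$. \qed

\paragraph{Proof of Corollary \ref{cor: infinite}}
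Fix $\delta$, $h$, and $\beta$, and let $g(Y)=E_{Q_h}[\ell^*(\delta(X,Y)-Kh)\mid Y]\ge1$. Since $W_h$ is a mean-zero function of $Y$, Jensen's inequality gives
\[
\log E_{Q_h}\left[\ell^*(\delta(X,Y)-Kh)e^{\beta'W_h}\right]=\log E_{Q_h}\left[g(Y)e^{\beta'W_h}\right]\ge E_{Q_h}[\log g(Y)].
\]
Now apply Theorem \ref{thm: LAM}. \qed

\subsection{Proofs for Section \ref{sec: lin}}

\paragraph{Proof of Proposition \ref{prop: lin}}
\underline{Part (a).} Let $\dot\psi(x)$ be the derivative of $\psi(\cdot,x)$ at $\theta_0$, and let
\[
r_n(x)=\sqrt n\left(\psi(\theta_{n,h},x)-\psi(\theta_0,x)\right)-\dot\psi(x)h.
\]
Then $r_n\to0$ pointwise. For large $n$, the mean value inequality and \eqref{eq: smooth} give an integrable envelope for $r_n$, so $E\|r_n(X_1)\|\to0$. In the identity
\[
Y_{n,h}-Y_{n,0}=\frac1n\sum_{i=1}^n\dot\psi(X_i)h+\frac1n\sum_{i=1}^nr_n(X_i),
\]
the first average tends to $\Psi h$ by the ergodic theorem, and the second tends to zero in mean by stationarity.

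\underline{Part (b).} Take $\Theta=\R$, $\theta_0=0$, $\kappa(\theta)=\theta$, $\ell(u)=u^2$, and $\lambda=M=2$. Under $Q_{n,\theta}$ let $X_1=\cdots=X_n=(n,U,V)$, where $U\sim N(\sqrt n\theta,1)$ and $V\sim N(0,1)$ are independent. These data are stationary for each $n$, and the density of $(U,V)$ is smooth in $\theta$. Choose a smooth function $\alpha$ that vanishes near $0$ and has $\alpha(h)=\pi/2$ for $|h|\ge1$. Define
\[
y(h,u,v)=v\cos\alpha(h)+(u-h)\sin\alpha(h),\qquad
\psi(\theta,(j,u,v))=j^{-1/2}\,y(\sqrt j\,\theta,u,v).
\]
Then $Y_{n,h}=y(h,U,V)$ is exactly $N(0,1)$ under $Q_{n,h}$, which gives the mean-zero condition and Assumption \ref{assu: model}(c). The log likelihood ratio is $hU-h^2/2$ and $Y_{n,0}=V$, so Assumption \ref{assu: model}(a) holds with $S_n=U$, $I_0=\Omega=1$, and $\Psi=0$. The derivative $\partial y/\partial h$ vanishes at $h=0$ and is bounded, uniformly in $h$, by a multiple of $1+|u|+|v|$. Thus \eqref{eq: smooth} holds as well.

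We bound both sides of \eqref{eq: LAM} using the following consequence of Jensen's inequality:
\begin{equation}\label{eq: gibbs}
E_P[f]-2\KL(P\|Q)\le2\log E_Q[e^{f/2}].
\end{equation}
Consider $\delta_n=(U-\sgn U)/\sqrt n$. If $|h|\ge1$, the constraints force $E_P[(U-h)^2]=1$. Since $L_{n,h}\le2(U-h)^2+2$, we have $R_{n,h}\le4$. If $|h|<1$, then \eqref{eq: gibbs} gives
\[
R_{n,h}\le2\log\int\frac{e^{1/2-(u-h)\sgn u}}{\sqrt{2\pi}}\,du\le2\log\frac{2e^{3/2}}{\sqrt{2\pi}}<3.
\]
So the left-hand side of \eqref{eq: LAM} is at most $4$.

In the limit experiment, $Q_h=N(h,1)\times N(0,1)$. For $\sigma>0$, the distribution $P_h=N(h,\sigma^2)\times N(0,1)$ has $E_{P_h}[W_h]=0$. Applying \eqref{eq: gibbs} to $f=(\delta-h)^2+2\beta'W_h$ yields, for all $\delta$ and $\beta$,
\[
2\log E_{Q_h}\left[\ell^*(\delta-h)e^{\beta'W_h}\right]\ge E_{P_h}\left[(\delta-h)^2\right]-(\sigma^2-1-\log\sigma^2).
\]
Every estimator of $h$ from an $N(h,\sigma^2)$ observation, randomized or not, has worst-case mean squared error at least $\sigma^2$ \citep[Section 5.1]{LC1998}. The right-hand side of \eqref{eq: LAM} is therefore at least $1+\log\sigma^2$ for every $\sigma$, and so is infinite. \qed

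\end{document}
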